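# Three Jensen Gaps: A Short Proof of the Mutual Information Bounds on pass@k

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with $k$ strategies can spend $k$ attempts by trying each strategy once. Shah, Yang, Yang, Zheng and Eysenbach bound the resulting gain in `pass@k` from above and below in terms of the mutual information between strategy and response. Their proof combines Taylor's theorem, Pinsker's inequality and a reverse Pinsker inequality. We give a short, self-contained proof that uses only convexity. Both bounds come from one comparison of the Jensen gaps of three functions of a real variable. The proof recovers the lower bound exactly. It also improves the coefficient in the upper bound from $k/(4(1-u)^2)$ to the optimal $ku/(1-u)$, where $u$ is the success probability of the best strategy.

## 1 Introduction

When answers can be checked automatically, a language model needs only one of its $k$ attempts to be right. The probability of this event is called `pass@k`. The UpSkill method of Shah et al. [10] aims to raise it by training strategies $z$ whose responses $\tau$ to a prompt $x$ have large mutual information $\mathcal I(\tau;z\mid x)$ with $z$. Their main theorem places the improvement in `pass@k` between two increasing functions of this information.

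Their proof uses Taylor expansions to estimate the logarithm of the failure probability, from both sides, by the variance of the strategies' success probabilities. It then passes from variance to total variation distance. Finally, it reaches mutual information through two quoted results: Pinsker's inequality and a reverse Pinsker inequality of Sason and Verdú [9].

The key observation of this note is that three quantities are *Jensen gaps of the same $k$ success probabilities*: *(i)* their variance, *(ii)* the decrease in log failure probability, and *(iii)* the information that correctness carries about the strategy. To compare them, it is enough to compare the second derivatives

$$1,\qquad \frac1{(1-t)^2},\qquad \frac1{t(1-t)}.$$

This note makes two contributions:

- We prove the full theorem of [10] by a single chain of inequalities. The only result quoted in the proof is Jensen's inequality.
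- The same chain gives a smaller coefficient in the upper bound whenever $u\ne\frac12$. This coefficient is optimal for all $k\ge2$ and $0<u<1$.

## 2 Background and Related Work

### 2.1 Multi-attempt evaluation with several strategies

The `pass@k` metric is widely used for verifiable tasks such as code generation [3]. The model and theorem studied here are due to Shah et al. [10, Lemma 1, stated in full as Lemma 2 in Appendix C], and we know of no earlier proof besides theirs. Mahajan et al. [7] compare the same two sampling schemes, and note that they perform equally exactly when all strategies have the same success probability. Li et al. [6] bound `pass@k` in terms of `pass@1` for samplers that preserve the model's marginal distribution.

### 2.2 Comparing Jensen gaps

The gain from trying each strategy once comes from the gap between the arithmetic and geometric means of the failure probabilities. Cartwright and Field [2] bound the difference of these means using the variance. Lee et al. [5] bound it, for a probability vector, using the relative entropy to the uniform distribution.

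Comparing two Jensen gaps through second derivatives, or through the convexity of a difference, is a classical technique; see Mercer [8] and Dragomir [4]. Functional domination [9] is its counterpart for $f$-divergences. We apply this technique to compare log failure probability directly with binary relative entropy.

### 2.3 Relative entropy and total variation

Reverse Pinsker inequalities for bounded likelihood ratios appear in Verdú [11] and in [9]. Binette [1] derives them by bounding a convex function by its chords. Section 4.3 uses the one-chord case of his argument, written out in full. The grouping step in Section 4.4 is the standard proof of the log-sum inequality.

## 3 Bounding pass@k Improvement with Mutual Information

Fix a prompt $x$ and omit it from the notation. Let $\pi_1,\dots,\pi_k$ be the response distributions of the strategies, and let $\pi_B$ be that of the base model. Let $S$ be the set of responses that the verifier accepts, and put

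$$a_z=\pi_z(S),\qquad a=\pi_B(S),\qquad u=\max_z a_z.$$

Write $\delta(P,Q)=\sup_A|P(A)-Q(A)|$ for total variation distance. The assumptions of [10] are:

1. **$k$-uniform mixture.** The strategies average to the base model: $\frac1k\sum_z\pi_z=\pi_B$.
2. **Distributional impact.** There is an $\eta>0$ with $|a_z-a|\ge\eta\,\delta(\pi_z,\pi_B)$ for every $z$.

Reading $\delta$ as the $L^1$ distance only strengthens Assumption 2, so that convention is covered too.

One independent attempt per strategy, and $k$ independent attempts from the base model, succeed with the respective probabilities

$$\texttt{pass@k}_M=1-\prod_{z=1}^k(1-a_z),\qquad \texttt{pass@k}_B=1-(1-a)^k.$$

The relative improvement is

$$R=\frac{\texttt{pass@k}_M-\texttt{pass@k}_B}{1-\texttt{pass@k}_B}.$$

We assume $a<1$ throughout, so that $R$ is defined.

Let $\mathcal I=\mathcal I(\tau;z\mid x)$ be the mutual information, in nats, between a uniform $z$ and $\tau\sim\pi_z$. Set $\varphi(k)=\frac{k\log k}{k-1}$, with $\varphi(1)=1$.

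**Lemma 1** (Shah et al. [10])**.** Under Assumptions 1 and 2,

$$1-\exp\left(-C_1\eta^2\mathcal I^2\right)\ \le\ R\ \le\ 1-\exp\left(-C_2\,\mathcal I\right),$$

where $C_1=\dfrac{k}{2\varphi(k)^2}$ and $C_2=\dfrac{k}{4(1-u)^2}$.

Here and below, the upper bound is read as $1$ when $u=1$. The lemma says that information is necessary for an improvement, and that it is sufficient when changes in distribution affect correctness.

## 4 Statement and Derivation of the Sharper Bounds

### 4.1 Setup and full statement

Since $4u(1-u)\le1$, Lemma 1 follows from the next statement.

**Lemma 2** (pass@k improvement, sharper form)**.** Under Assumptions 1 and 2,

$$1-\exp\left(-\frac{k\eta^2\mathcal I^2}{2\varphi(k)^2}\right)\ \le\ R\ \le\ 1-\exp\left(-\frac{ku}{1-u}\,\mathcal I\right).$$

The upper bound needs only Assumption 1.

If $u=1$, then $R=1$ and both bounds hold. If $k=1$ or $a=0$, then every $a_z$ equals $a$, so $R=0$, and Assumption 2 forces $\mathcal I=0$. We may therefore take $k\ge2$ and $0<a\le u<1$.

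Write $\mathbb E_z$ for the uniform average over strategies and $\mathbb E_B$ for expectation under $\pi_B$. By Assumption 1, $\mathbb E_z a_z=a$, and the likelihood ratio $r_z=d\pi_z/d\pi_B$ takes values in $[0,k]$. Let $\psi(t)=t\log t$, with $\psi(0)=0$; this function is convex. The definitions of mutual information and total variation give

$$\mathcal I=\mathbb E_z\,\mathbb E_B\,\psi(r_z),\qquad \delta(\pi_z,\pi_B)=\mathbb E_B\,(r_z-1)_+. \tag{1}$$

### 4.2 Comparing three Jensen gaps

The *Jensen gap* of a function $f$ is

$$J(f)=\mathbb E_z f(a_z)-f(a).$$

It is linear in $f$. By Jensen's inequality, $J(f)\le J(g)$ whenever $g-f$ is convex on an interval containing all the $a_z$.

Consider three continuous functions on $[0,u]$:

$$q(t)=\frac{(t-a)^2}{2},\qquad \ell(t)=-\log(1-t),\qquad d(t)=a\,\psi\!\left(\frac ta\right)+(1-a)\,\psi\!\left(\frac{1-t}{1-a}\right).$$

The gap of $\ell$ determines the improvement:

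$$R=1-\prod_{z=1}^k\frac{1-a_z}{1-a}=1-e^{-kJ(\ell)}. \tag{2}$$

For $0<t<u$ we have $d''(t)=\frac1{t(1-t)}$, and so

$$q''(t)=1\ \le\ \ell''(t)=\frac1{(1-t)^2}=\frac{t}{1-t}\,d''(t)\ \le\ \frac{u}{1-u}\,d''(t).$$

Therefore

$$J(q)\ \le\ J(\ell)\ \le\ \frac{u}{1-u}\,J(d). \tag{3}$$

It remains to compare the two ends of (3) with $\mathcal I$.

### 4.3 The lower bound

The function $\psi$ is nonpositive on $[0,1]$. On $[1,k]$ it lies below its chord, which has slope $\varphi(k)$. Thus $\psi(t)\le\varphi(k)(t-1)_+$ on $[0,k]$. Using (1), then Assumption 2, then Jensen's inequality,

$$\frac{\eta\,\mathcal I}{\varphi(k)}\ \le\ \eta\,\mathbb E_z\,\delta(\pi_z,\pi_B)\ \le\ \mathbb E_z|a_z-a|\ \le\ \sqrt{2J(q)}. \tag{4}$$

### 4.4 The upper bound

Under $\pi_B$, the conditional mean of $r_z$ is $a_z/a$ on $S$ and $(1-a_z)/(1-a)$ on its complement. Jensen's inequality on each of these two sets gives $\mathbb E_B\,\psi(r_z)\ge d(a_z)$. Averaging over $z$ and using $d(a)=0$,

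$$J(d)\ \le\ \mathcal I. \tag{5}$$

Together, (3), (4) and (5) read

$$\frac{\eta^2\mathcal I^2}{2\varphi(k)^2}\ \le\ J(q)\ \le\ J(\ell)\ \le\ \frac{u}{1-u}\,J(d)\ \le\ \frac{u}{1-u}\,\mathcal I. \tag{6}$$

Only the first inequality uses Assumption 2. Substituting into (2) proves Lemma 2, and hence Lemma 1. $\qquad\blacksquare$

## 5 Conclusion

Both bounds of [10] follow from the chain (6). The lower bound keeps the original intermediate quantities, variance and total variation, but needs no Taylor remainders and no quoted divergence inequality.

The upper bound uses neither variance nor total variation. One comparison of $\ell''$ with $d''$, followed by (5), replaces both the Taylor estimate and Pinsker's inequality. This also explains the better coefficient. In effect, the original route divides the maximum of $\ell''$ on $[0,u]$ by the minimum of $d''$ on $(0,1)$, which is $4$. Comparing the two at the same point saves a factor of $1/(4u(1-u))$, which is about $25$ for a hard prompt with $u=0.01$.

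**Limitations.** As in [10], the bounds concern a fixed prompt and require the strategies to average exactly to the base model. Appendix A shows that $C_1$ is optimal for even $k$. We do not determine the optimal $C_1$ for odd $k$.

## Appendix A Optimality of the Constants

The examples below are not needed for the proof. By (2), it suffices to test the constants against $J(\ell)$.

### A.1 The lower bound for even $k$

Fix $0<\varepsilon<1$. Each strategy returns one shared incorrect response with probability $1-\varepsilon$. Otherwise it returns a private response that no other strategy uses. Exactly half of the $k$ private responses are correct. Then, for every $z$,

$$\mathcal I=\varepsilon\log k,\qquad \delta(\pi_z,\pi_B)=\frac{\varepsilon(k-1)}{k},\qquad |a_z-a|=\frac\varepsilon2.$$

Assumption 2 holds with $\eta=\frac{k}{2(k-1)}$, so the first term of (6) equals $\varepsilon^2/8$. On the other hand,

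$$J(\ell)=\frac12\log\left(1+\frac{\varepsilon^2}{4(1-\varepsilon)}\right)\sim\frac{\varepsilon^2}{8}\qquad(\varepsilon\to0).$$

Hence $C_1$ cannot be replaced by any larger constant depending only on $k$.

### A.2 The upper bound for every $k\ge2$

Fix $0<v<u<1$. Use just two responses, one correct and one incorrect, and take $a_1=v$ and $a_2=\dots=a_k=u$. Assumption 2 holds with $\eta=1$. Each $r_z$ is constant on $S$ and on its complement, so $\mathcal I=J(d)>0$.

On $[v,u]$ we have $\ell''\ge\frac{v}{1-v}\,d''$. The comparison in Section 4.2 therefore gives

$$J(\ell)\ \ge\ \frac{v}{1-v}\,\mathcal I.$$

Letting $v\uparrow u$ shows that $ku/(1-u)$ is the smallest valid $C_2$ depending only on $k$ and $u$.
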